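\documentclass[a4paper,10pt]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\e}{\mathcal{E}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{Policy Search: The Global Guarantee of Local Optima \\ by a Change of Origin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Local Policy Search improves a policy by small steps until its average value stops increasing. Scherrer and Geist proved that, in a convex policy space, the outcome satisfies a global performance bound. We give a self-contained proof of their theorem in a few lines, with the same hypotheses and constants. The statement is invariant under translations of the space of value functions, so the policy under study may be assumed to have \emph{value zero}. Its loss and the slopes of the objective are then plain averages of the reward, and can be compared directly. We explain what this removes from the earlier proofs and what it keeps from them. We also show that a three-state problem attains the bound exactly, which answers a question of Scherrer and Geist.
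\end{abstract}

\section{Introduction}
\label{sec:intro}

We study discounted Markov Decision Processes (MDP) in which the search for a good policy is confined to a set $\Pi$. Local Policy Search (LPS) looks in $\Pi$ for a local maximum of the value averaged over a distribution of initial states. This objective is not concave in general. Nevertheless, building on the analysis of Conservative Policy Iteration by \citet{KL02}, \citet{SG13,SG14} proved that if $\Pi$ is convex, every approximate local optimum is nearly optimal, up to a term that measures how well $\Pi$ represents greedy policies. Inequalities of this kind, now known as gradient dominance, are a standard starting point for the convergence analysis of policy gradient methods \citep{AKLM21,BR24,SKM25}.

The proofs that we know of rest on two preliminary results. One expresses or bounds the difference between the values of two policies. The other gives the derivative of the objective, either through the policy gradient theorem \citep{SMSM99} or through a first-order expansion. Our observation is that \emph{neither has to be derived if the policy under study has value zero}, and that this can always be arranged. A difference of values is then just a value. Moreover, a step of size $\alpha$ away from the policy earns an immediate reward exactly proportional to $\alpha$, so that $\alpha$ cancels from the difference quotient.

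Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:main} contains the theorem and its entire proof. Section~\ref{sec:discussion} credits the ingredients, compares the proof with earlier ones and shows that the bound is tight. Section~\ref{sec:conclusion} concludes.

\section{Background and notations}
\label{sec:background}

An MDP consists of finite sets $\s$ of states and $\A$ of actions, transition probabilities $P(s'|s,a)$, a real reward $r(s,a)$ and a discount factor $\gamma\in[0,1)$. Functions on $\s$ are columns and distributions are rows. Inequalities and maxima of vectors are componentwise. A stochastic policy $\sigma$ has reward $r_\sigma(s)=\sum_a\sigma(a|s)r(s,a)$ and transition matrix $P_\sigma(s'|s)=\sum_a\sigma(a|s)P(s'|s,a)$, both linear in $\sigma$. Its value function and the Bellman operators are
\[
  v_\sigma=\sum_{t\ge0}\gamma^tP_\sigma^t\,r_\sigma,
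  \qquad T_\sigma v=r_\sigma+\gamma P_\sigma v,
  \qquad Tv=\max_\sigma T_\sigma v,
\]
where the maximum is over all policies. The contraction $T_\sigma$ has $v_\sigma$ as its only fixed point. We fix an optimal policy $\pi_*$, that is, one whose value $v_*$ is at least $v_\sigma$ for all $\sigma$. A policy $\sigma$ is optimal exactly when $Tv_\sigma=v_\sigma$ \citep{Put94}.

The occupancy measure of $\sigma$ from an initial distribution $\rho$ is $d_{\rho,\sigma}=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P_\sigma^t$. This is a uniformly convergent series of polynomials in $\sigma$, so it is continuous in $\sigma$. Multiplying it by $r_\sigma$, or keeping only its first term, gives
\begin{equation}
  \label{eq:occ}
  d_{\rho,\sigma}\,r_\sigma=(1-\gamma)\,\rho v_\sigma
  \qquad\text{and}\qquad
  d_{\rho,\sigma}\ge(1-\gamma)\rho .
\end{equation}
We denote by $\|\rho/\nu\|_\infty$ the least $C$ such that $\rho\le C\nu$. If there is none, a bound involving this coefficient is read as vacuous. Finally, an LPS problem is given by a convex set $\Pi$ of policies and a distribution $\nu$. Its objective is $J_\nu(\sigma)=\nu v_\sigma$.

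\section{Main result}
\label{sec:main}

The theorem involves two notions, both due to \citet{SG13}. The first one says that no feasible direction has a slope larger than $\epsilon$.

\begin{definition}[$\epsilon$-local optimum]
\label{def:local}
A policy $\pi\in\Pi$ is an $\epsilon$-local optimum of $J_\nu$ if, for every $\sigma\in\Pi$,
\[
  \lim_{\alpha\downarrow0}\frac{\nu(v_{\pi_\alpha}-v_\pi)}{\alpha}\le\epsilon,
  \qquad\text{where }\pi_\alpha=(1-\alpha)\pi+\alpha\sigma .
\]
\end{definition}

The second one measures the error made when a greedy step is restricted to $\Pi$. We write it with a supremum and an infimum, so that $\Pi$ need not be closed.

\begin{definition}[$\nu$-greedy-complexity]
The $\nu$-greedy-complexity of $\Pi$ is
\[
  \e_\nu(\Pi)=\sup_{\pi\in\Pi}\,\inf_{\sigma\in\Pi}\,d_{\nu,\pi}(Tv_\pi-T_\sigma v_\pi).
\]
\end{definition}

Here is the guarantee, which is Theorem~3 of \citet{SG13}.

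\begin{theorem}
\label{th:main}
Let $\pi$ be an $\epsilon$-local optimum of $J_\nu$ over $\Pi$. For any distribution $\mu$, with $C=\|d_{\mu,\pi_*}/\nu\|_\infty$,
\[
  0\le\mu(v_*-v_\pi)\le\frac{C}{1-\gamma}\left(\frac{\e_\nu(\Pi)}{1-\gamma}+\epsilon\right).
\]
\end{theorem}

\begin{proof}
The left inequality holds because $\pi_*$ is optimal. For the right one, we first move the origin to $v_\pi$. Replace the reward by $\tilde r(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v_\pi(s')-v_\pi(s)$. The new Bellman operators satisfy
\[
  \tilde T_\sigma(v-v_\pi)=T_\sigma v-v_\pi\qquad\text{for all $\sigma$ and $v$.}
\]
Hence their fixed points, which are the value functions, are all translated by $-v_\pi$, and so are the images of these under each $T_\sigma$ and under $T$. The theorem depends on the reward only through differences of such vectors, so we may assume that $v_\pi=0$.

Now $T_\sigma v_\pi=r_\sigma$ for every policy $\sigma$. In particular $r_\pi=0$, and $m=Tv_\pi$ satisfies both $m\ge r_\pi=0$ and $m\ge r_{\pi_*}$. Fix $\sigma\in\Pi$. Since $r_{\pi_\alpha}=\alpha r_\sigma$, Equation~\eqref{eq:occ} gives
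\begin{equation}
  \label{eq:slope}
  \epsilon\ge\lim_{\alpha\downarrow0}\frac{\nu v_{\pi_\alpha}}{\alpha}
  =\lim_{\alpha\downarrow0}\frac{d_{\nu,\pi_\alpha}r_\sigma}{1-\gamma}
  =\frac{d_{\nu,\pi}r_\sigma}{1-\gamma}.
\end{equation}
By Equation~\eqref{eq:occ} again, and then Equation~\eqref{eq:slope},
\begin{equation}
  \label{eq:chain}
  (1-\gamma)\mu v_*=d_{\mu,\pi_*}r_{\pi_*}
  \le C\,\nu m
  \le C\,\frac{d_{\nu,\pi}m}{1-\gamma}
  \le C\left(\frac{d_{\nu,\pi}(m-r_\sigma)}{1-\gamma}+\epsilon\right).
\end{equation}
As $m-r_\sigma=Tv_\pi-T_\sigma v_\pi$, taking the infimum over $\sigma\in\Pi$ ends the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}

We first say where the ingredients of this proof come from. We then compare it with the earlier arguments, and draw some consequences.

\subsection{Closely related analysis}

The passage from $r$ to $\tilde r$ is the potential-based reward shaping of \citet{NHR99}, who showed that it translates all value functions by the potential. With $v_\pi$ as the potential, $\tilde r$ is the advantage function of $\pi$, a connection that \citet{SMLJA16} use for gradient estimation. \citet{MPOP25} use the same kind of transformation to normalize an MDP so that its \emph{optimal} value is zero. The change of measure in Equation~\eqref{eq:chain}, from $d_{\mu,\pi_*}$ to $\nu$ and then to $d_{\nu,\pi}$, is due to \citet[Theorem~6.2]{KL02}, and \citet{SG13} use it too. Our contribution is to notice that Theorem~\ref{th:main} as a whole, hypothesis and error term included, is invariant under shaping, and to prove it with the origin placed at the local optimum.

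If the translation is undone, the equality in Equation~\eqref{eq:occ} becomes the performance difference identity of \citet{KL02},
\[
  (1-\gamma)\,\rho(v_\sigma-v_\pi)=d_{\rho,\sigma}(T_\sigma v_\pi-v_\pi),
\]
and the limit in Equation~\eqref{eq:slope} becomes the directional form of the policy gradient theorem. We therefore do not claim a different reason for the theorem to be true. The gain is one of economy: a single substitution replaces the derivations of both formulas.

\subsection{Relations to earlier proofs}

Table~\ref{tab:proofs} lists the closest arguments that we know of. They do not all have the same scope. \citet[Lemma~4.1]{AKLM21} treat the set of all policies, for which $\e_\nu(\Pi)=0$. \citet[Theorem~5]{BR24} treat exact stationary points with $\mu=\nu$, but allow parameterized classes that Theorem~\ref{th:main} does not cover. The pair formed by the difference identity and the gradient formula remains the usual tool, as in the recent finite-horizon analysis of \citet[Theorem~3]{HYX26}.

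\begin{table}[ht]
\centering
\small
\caption{How each proof handles the slope and the loss}
\label{tab:proofs}
\begin{tabular}{|l||p{5.1cm}|p{4.4cm}|}
\hline
 & slope of the objective & loss of the policy \\
\hline\hline
\citet{SG13} & difference identity, then expansion of $(I-\gamma P_{\pi_\alpha})^{-1}$ & difference identity \\
\hline
\citet{AKLM21} & policy gradient theorem & difference identity \\
\hline
\citet{BR24} & policy gradient theorem & bound by the Bellman residual \\
\hline
Section~\ref{sec:main}, once $v_\pi=0$ & definition of the value, continuity & definition of the value \\
\hline
\end{tabular}
\end{table}

\textbf{The slope.} In the product $d_{\nu,\pi_\alpha}r_{\pi_\alpha}$, both factors depend on $\alpha$, and the work lies in the variation of the first one. \citet{SG13} deal with it by their Lemma~1 and an expansion of a matrix inverse. The concise derivation sketched by \citet{Rus20} likewise starts from the difference identity and discards a second-order remainder. When $r_\pi=0$, the second factor is already $\alpha r_\sigma$. There is nothing to differentiate and no remainder to control.

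\textbf{The loss.} The earlier proofs need an identity or an inequality that turns $v_*-v_\pi$ into one-step quantities. When $v_\pi=0$, the loss is the discounted sum of the rewards of $\pi_*$, which has this form by definition.

\textbf{Intermediate statements.} The original proof links the slope to the loss through a relaxed notion of greedy policy, a lemma and two theorems. Here they meet in the single line~\eqref{eq:chain}.

\subsection{Consequences of the proof}

\textbf{Known variants.} The upper bound did not use the optimality of $\pi_*$, and the convexity of $\Pi$ only serves to make $\pi_\alpha$ feasible. One may also go directly from the first occupancy measure to the second in Equation~\eqref{eq:chain}. The same lines thus show that, for any three policies $\pi$, $\pi'$ and $\sigma$,
\[
  \mu(v_{\pi'}-v_\pi)\le\left\|\frac{d_{\mu,\pi'}}{d_{\nu,\pi}}\right\|_\infty
  \left(\frac{d_{\nu,\pi}(Tv_\pi-T_\sigma v_\pi)}{1-\gamma}
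  +\lim_{\alpha\downarrow0}\frac{J_\nu(\pi_\alpha)-J_\nu(\pi)}{\alpha}\right).
\]
This implies the bound of \citet{SG13} against an arbitrary policy $\pi'$. For $\sigma$ such that $T_\sigma v_\pi=Tv_\pi$, it gives the gradient dominance lemma of \citet{AKLM21}.

\textbf{Tightness.} \citet{SG13} ask whether their bound is tight, in particular in its quadratic dependence on $\frac1{1-\gamma}$. Equation~\eqref{eq:chain} shows what equality requires: $\pi_*$ should stay where $m$ is positive, while $\pi$ should leave at once. This leads to the next result, which we have not seen elsewhere. Like Example~1 of \citet{BR24}, it uses policies that ignore the state.

\begin{theorem}
\label{th:tight}
Let $\gamma\in(0,1)$, $C\ge1/\gamma$, $\epsilon\ge0$ and $e\ge0$. There are an MDP with three states and two actions, distributions $\mu$ and $\nu$, a convex set $\Pi$ containing an optimal policy $\pi_*$, and an $\epsilon$-local optimum $\pi\in\Pi$, such that $\|d_{\mu,\pi_*}/\nu\|_\infty=C$, $\e_\nu(\Pi)=e$, and the upper bound of Theorem~\ref{th:main} is an equality.
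\end{theorem}

\begin{proof}
Set
\[
  b=C\left(\frac{e}{1-\gamma}+\epsilon\right),\qquad c=\frac{C}{C-1}\,\frac{e}{1-\gamma},
  \qquad\text{so that}\qquad 0\le c\le\frac{b}{C-1}\le\frac{\gamma b}{1-\gamma}.
\]
The states are $0$, $1$ and $2$, and state $0$ is absorbing with zero reward. In states $1$ and $2$, the action \emph{quit} leads to state $0$ and earns nothing. The action \emph{go} leads to state $1$, and earns $b$ in state $1$ and $-c$ in state $2$. Let $\sigma_p$ play \emph{go} with probability $p$ in every state. Writing $\delta_s$ for the point mass at $s$, take
\[
  \Pi=\{\sigma_p:0\le p\le1\},\qquad \pi=\sigma_0,\qquad \mu=\delta_1,\qquad
  \nu=\tfrac1C\,\delta_1+\tfrac{C-1}{C}\,\delta_2 .
\]
We have $v_\pi=0$ and $d_{\nu,\pi}=(1-\gamma)\nu+\gamma\delta_0$. By the equalities in~\eqref{eq:slope}, the slope towards $\sigma_p$ is $\nu r_{\sigma_p}=p\epsilon$, so $\pi$ is an $\epsilon$-local optimum.

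The values of $\sigma_1$ are $0$, $\frac{b}{1-\gamma}$ and $\frac{\gamma b}{1-\gamma}-c$. They are nonnegative and quitting is worth $0$, so $Tv_{\sigma_1}=v_{\sigma_1}$ and $\pi_*=\sigma_1$ is optimal. As $d_{\mu,\pi_*}=\delta_1$, we get $\|d_{\mu,\pi_*}/\nu\|_\infty=C$ and
\begin{equation}
  \label{eq:loss}
  \mu(v_*-v_\pi)=\frac{b}{1-\gamma}=\frac{C}{1-\gamma}\left(\frac{e}{1-\gamma}+\epsilon\right).
\end{equation}

For every $p$ we have $v_{\sigma_p}(1)\ge0$. Hence $Tv_{\sigma_p}-T_{\sigma_1}v_{\sigma_p}$ vanishes in states $0$ and $1$, and is at most $c$ in state $2$. No transition enters state $2$, so $d_{\nu,\sigma_p}(2)=(1-\gamma)\nu(2)$ and $\e_\nu(\Pi)\le(1-\gamma)\nu(2)c=e$. Theorem~\ref{th:main} and Equation~\eqref{eq:loss} give the reverse inequality.
\end{proof}

The constant cannot be improved for true local maxima either. Take $\epsilon=0$, $e>0$ and $C>1/\gamma$, and increase $c$ slightly. The slope towards $\sigma_1$ becomes negative, so $\pi$ is a strict local maximum of $J_\nu$ on $\Pi$. The optimal policy and the loss are unchanged, and the bound $(1-\gamma)\nu(2)c$ on $\e_\nu(\Pi)$ is as close to $e$ as we wish.

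\section{Conclusion}
\label{sec:conclusion}

Once the value of a local optimum is taken as the origin, its global guarantee reduces to a comparison of two averages of the reward. This gives the theorem of Scherrer and Geist at full strength, with no preliminary lemma and no gradient computation. By Theorem~\ref{th:tight}, neither the concentration coefficient nor the horizon factors can be improved in general, even when the policy space contains an optimal policy. Better guarantees must therefore rely on more structure or on another measure of approximation error, as \citet{Rus20} does for aggregated states.

\end{document}
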